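\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\re{\mathbb R}
\def\eps{\varepsilon}
\def\Hc{\mathcal H}

\begin{document}

\title{\Large\bf The ordering cone and the oracle complexity of vector equilibrium problems with a weak dual solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mohebbi's extragradient method for vector quasi-equilibrium problems works for any ordering cone, provided that the dual problem has a strong solution. We show that if only a weak dual solution exists, the geometry of the cone governs the cost of every method. We consider normalized Lipschitz vector variational inequalities in $\ell^2$, ordered by a cone of dimension $m\ge2$, and count the operator evaluations $N(\eps)$ needed to find an $\eps$-solution. For $\eps$ below a constant multiple of $m^{-1/4}$ we prove
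$$
\kappa\,\eps^{-2}\lesssim \log N(\eps)\lesssim \kappa\log^2(4m/\kappa)\,\eps^{-2},
$$
where $\kappa$ measures the Euclidean entropy of the set of scalarization weights. The lower bound holds for randomized methods, and the upper bound is achieved by a deterministic one. In this range, $\eps^2\log N(\eps)$ has the exact order $m^{1/2}$ for the orthant, $m^{3/4}$ for the semidefinite cone and $m$ for the Lorentz cone. Up to absolute constants, the first is the least and the last is the greatest value possible for a cone of dimension $m$. For the orthant, $\log N(\eps)$ has the order $\eps^{-4}\log(1+\sqrt m\,\eps^2)$ for all $m\ge 2$ and all $\eps$ below an absolute constant.
\end{abstract}

\medskip

{\bf AMS Classification Number:} 90C29, 90C33, 90C60, 41A46.

\section{Introduction}\label{s1}

Let $K$ be a nonempty closed convex subset of a Banach space $E$. Let $Y$ be a Banach space ordered by a closed convex pointed cone $C$ with ${\rm int}(C)\ne\emptyset$. Given $f:E\times E\to Y$, a solution of the \emph{vector equilibrium problem} is a point $x\in K$ with
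\begin{equation}\label{VEP}
f(x,y)\notin-{\rm int}(C)\qquad\forall y\in K.
\end{equation}
In the quasi-equilibrium version, $K$ is replaced by a set $T(x)$ that moves with $x$.

Two dual problems go with \eqref{VEP}. We call $z\in K$ a \emph{strong dual solution} if
\begin{equation}\label{strong}
f(y,z)\in-C\qquad\forall y\in K,
\end{equation}
and a \emph{weak dual solution} if
\begin{equation}\label{weak}
f(y,z)\notin{\rm int}(C)\qquad\forall y\in K.
\end{equation}
For $Y=\re$ both reduce to the Minty condition. For vector variational inequalities, \eqref{weak} is the weak form of Giannessi's Minty inequality \cite{Gia}. When $f(x,y)=G(y)-G(x)$, condition \eqref{weak} describes the weakly efficient points of $G$, whereas \eqref{strong} asks for one point that minimizes all criteria at once.

Building on \cite{IM}, Mohebbi \cite{Moh} gave an extragradient method that converges strongly, with no monotonicity assumption, when $T$ is suitably regular and one of its fixed points satisfies \eqref{strong}. One of the advances of \cite{Moh} is that the ordered space is arbitrary. Under \eqref{strong} this generality costs nothing. Indeed, every linear scalarization inherits the Minty condition. For Lipschitz variational inequalities in a Hilbert space, Korpelevich's method \cite{Kor} then reaches accuracy $\eps$ with $O(\eps^{-2})$ evaluations, whatever the cone (see \cite{DL}).

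We ask how far this extends to \eqref{weak}, and what role the cone plays there. The closest complexity results known to us in the literature concern scalar problems. Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} solve finite dimensional Lipschitz variational inequalities in polynomial time under the Minty condition. They also show that locating a Minty solution itself can take exponentially many queries. With no dual assumption, exponential lower bounds are known for Brouwer fixed points \cite{HPV} and for min-max problems \cite{BCCH}. A different cone-dependent constant controls the sample complexity of vector optimization with bandit feedback \cite{AT}.

We take $E=\ell^2$, $T\equiv K$, $\dim Y=m\ge2$ and $f(x,y)=A(x)(y-x)$, where $A$ is Lipschitz and the data are normalized as in Section \ref{s2}. Let $N(\eps)$ be the number of evaluations of $A$ needed to find an $\eps$-solution under \eqref{weak}. For $\eps$ below a constant multiple of $m^{-1/4}$ we obtain the following.
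\begin{itemize}
\item[i)] For every cone, $\eps^2\log N(\eps)$ equals an entropy constant $\kappa$ of the cone, up to a factor $O(\log^2(4m/\kappa))$.
\item[ii)] For every cone, $\eps^2\log N(\eps)$ lies between constant multiples of $\sqrt m$ and of $m$. The orthant attains the first order and the Lorentz cone attains the second.
\item[iii)] The exact order is $m^{3/4}$ for the semidefinite cone, and $m^{1/2+1/p}$ for the $p$-order cone with fixed $2\le p<\infty$.
\end{itemize}
For the orthant we also remove the restriction linking $\eps$ to $m$. The growth in $m$ changes from $\sqrt m$ to logarithmic at $m\approx\eps^{-4}$.

Our problems satisfy assumptions B1--B4 of \cite{Moh}. The lower bounds therefore apply to any extension of that method to \eqref{weak} that accesses $f$ through its sections $f(x,\cdot)$. The upper bounds are proved only for the class just described. They count evaluations, not arithmetic operations. We do not close the logarithmic gap in i) for general cones.

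Section \ref{s2} fixes the model and defines $\kappa$. Section \ref{s3} contains the algorithm, the hard instances and the main theorem. Section \ref{s4} treats the classical cones.

\section{Preliminaries}\label{s2}

Throughout, $E=\ell^2$ has norm $|\cdot|$ and closed unit ball $B_E$, and $2\le m=\dim Y<\infty$. We write $\alpha\lesssim\beta$ if $\alpha$ is at most an absolute constant times $\beta$, and $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.

Fix $e\in{\rm int}(C)$ and let $C^+$ be the dual cone. The \emph{scalarization weights} form the compact convex set $\Lambda=\{c\in C^+:\langle e,c\rangle=1\}$. For $y\in Y$ put
$$
\xi(y)=\max_{c\in\Lambda}\langle y,c\rangle,\qquad \|y\|=\max\{\xi(y),\xi(-y)\}.
$$
Thus $\xi$ is the usual nonlinear scalarization \cite{GW}, and $\|\cdot\|$ is the norm whose unit ball is the order interval $[-e,e]$. The function $\xi$ is sublinear, $\xi(y+te)=\xi(y)+t$, and $y\notin-{\rm int}(C)$ if and only if $\xi(y)\ge0$. Linear maps $u:E\to Y$ carry the operator norm, and $u$ is a \emph{contraction} if $\|u\|\le1$.

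A vector that is not a multiple of $e$ is nonconstant on $\Lambda$. After scaling it and adding a multiple of $e$, we obtain $a\in Y$ and $c_\pm\in\Lambda$ with
\begin{equation}\label{a}
\|a\|=1,\qquad\langle a,c_\pm\rangle=\pm1 .
\end{equation}

An \emph{instance} consists of a closed convex set $K\subset E$ and a map $A$ from $E$ to the bounded linear maps $E\to Y$, subject to the following assumptions.
\begin{itemize}
\item[A1:] $\|A(x)-A(y)\|\le|x-y|$ for all $x,y\in E$.
\item[A2:] $\|A(x)\|\le1$ for all $x\in B_E$.
\item[A3:] Some $z\in K\cap B_E$ satisfies $\xi(A(y)(y-z))\ge0$ for all $y\in K$.
\end{itemize}
Assumption A3 is \eqref{weak} for $f(x,y)=A(x)(y-x)$.

\begin{definition}
A point $x\in K$ is an \emph{$\eps$-solution} if $f(x,y)+\eps|y-x|e\notin-{\rm int}(C)$ for all $y\in K$, that is, if
$$
\xi(A(x)(y-x))\ge-\eps|y-x|\qquad\forall y\in K .
$$
A \emph{method} knows $C$, $e$, $K$ and $\eps$, evaluates $A$ at adaptively chosen points of $E$, and returns a point. Let $N_{\rm det}(\eps)$ be the least worst-case number of evaluations with which a deterministic method returns an $\eps$-solution of every instance. Define $N_{\rm ran}(\eps)$ in the same way for randomized methods that succeed with probability at least $1/2$ on every instance. A statement about $N(\eps)$ is meant for both numbers.
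\end{definition}

A set is \emph{$\eta$-separated} if its distinct points are more than $\eta$ apart. If an $\eta$-separated subset of a set is maximal, the closed balls of radius $\eta$ around its points cover the set. In an $m$-dimensional normed space, an $\eta$-separated subset of a ball of radius $R$ has at most $(1+2R/\eta)^m$ points.

\begin{definition}
Let $h(\eta)$ be the logarithm of the largest size of an $\eta$-separated subset of $u^*\Lambda\subset B_E$, over all contractions $u:E\to Y$. The \emph{entropy constant} of $(C,e)$ is
$$
\kappa=\sup_{\eta>0}\eta\,h(\eta).
$$
Let also $\Hc(\eta)$ be the logarithm of the least integer $M$ such that, for every contraction $u$, the set $u(B_E)$ is covered by $M$ closed balls of radius $\eta$ in $Y$.
\end{definition}

We need three published results. Write ${\rm cov}(S,S')$ for the least number of translates of $S'$ that cover $S$, and $B_2^n$ for the Euclidean unit ball of $\re^n$.

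\begin{theorem}[Artstein, Milman and Szarek \cite{AMS}]\label{ams}
There are absolute constants $\alpha,\beta>0$ such that $\log{\rm cov}(B_2^n,\alpha S^\circ)\le\beta\log{\rm cov}(S,B_2^n)$ for every $n$ and every origin-symmetric convex body $S\subset\re^n$ with polar $S^\circ$.
\end{theorem}

\begin{theorem}[Pajor and Tomczak-Jaegermann \cite{PT}]\label{sudakov}
If $u:\re^n\to Y$ is linear and $g$ is a standard Gaussian vector in $\re^n$, then $\log{\rm cov}(u(B_2^n),\eta[-e,e])\lesssim(\mathbb E\|ug\|/\eta)^2$ for all $\eta>0$.
\end{theorem}

\begin{theorem}[Benyamini and Sternfeld \cite{BS}]\label{bs}
The unit sphere of an infinite dimensional normed space is a Lipschitz retract of its closed unit ball.
\end{theorem}

Composing such a retraction with the projection onto $B_E$, we fix a Lipschitz map $U:E\to E$ with
\begin{equation}\label{U}
|U(w)|=1,\qquad\langle U(w),w\rangle\ge-1\qquad\forall w\in E.
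\end{equation}

\begin{proposition}\label{kappa}
i) $\Hc(\eta)\lesssim\kappa/\eta$ for all $\eta>0$.\\
ii) If a Euclidean norm $|\cdot|$ on $Y$ satisfies $\|y\|\le|y|\le r\|y\|$ for all $y$, then $\kappa\ge m/(26r)$.\\
iii) $\sqrt m/26\le\kappa\le2m$.
\end{proposition}
\begin{proof}
Let $u\neq0$ be a contraction and let $S={\rm conv}(u^*\Lambda\cup-u^*\Lambda)$. This is a symmetric convex body in $(\ker u)^\perp$, and its polar there is $\{x:\|ux\|\le1\}$. Its points have the form $\lambda g-(1-\lambda)g'$ with $g,g'\in u^*\Lambda$ and $\lambda\in[0,1]$. Each of $g$, $g'$, $\lambda$ can be approximated within $\eta$ from a set of at most $\exp h(\eta)$ elements. For $\lambda$ this holds because, by \eqref{a}, the adjoint of the contraction $t\mapsto ta$ maps $\Lambda$ onto $[-1,1]$. Hence
\begin{equation}\label{covS}
\log{\rm cov}(S,3\eta B_E)\le3h(\eta)\le3\kappa/\eta .
\end{equation}
Theorem \ref{ams}, applied to $S/(3\eta)$, gives $\Hc(3\alpha\eta)\le3\beta\kappa/\eta$. This proves i).

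For ii), identify $(Y,|\cdot|)$ with a subspace of $E$ and let $u$ be the orthogonal projection onto it. Then $S$ contains an $m$-dimensional ball of radius $1/r$. Comparing volumes in \eqref{covS} with $\eta=1/(6r)$ gives $m\log2\le18r\kappa$.

Finally, John's theorem allows $r=\sqrt m$, and $h(\eta)\le m\log(1+2/\eta)\le2m/\eta$. This proves iii).
\end{proof}

\section{Extragradient method with advice and complexity bounds}\label{s3}

Our method keeps a decreasing closed convex set $\Omega\subset K$ and works from its point of least norm. This device is due to Haugazeau \cite{Hau} and also underlies the regularization in \cite{Moh}. If $p$ is the point of least norm in $\Omega$, then
\begin{equation}\label{pyth}
|v-p|^2\le|v|^2-|p|^2\qquad\forall v\in\Omega .
\end{equation}

An extragradient step at $x$ turns out to be useful once the vector $A(x)z\in Y$ is known approximately. The method reads such approximations from a finite \emph{advice}, and we shall try every advice in turn. To keep their number small, $A(x)$ is split into increments at dyadic scales, as in the classical chaining argument.

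Let $0<\eps\le1$ and choose the integer $J$ so that $\delta=2^{-J}$ satisfies $\eps^2/288<\delta\le\eps^2/144$. Take positive numbers $\delta_0,\dots,\delta_{J+1}$ with sum at most $\delta$. For $0\le j\le J+1$ and integers $l\ge0$ put
$$
\rho_j=2^{(1-j)/2},\qquad \eta_{j,l}=2^{j-2}256^{-l}\delta_j,\qquad l_j=\min\{l\ge0:64^l\rho_j\ge1\}.
$$
An advice consists of one finite list of integer pairs $(l,i)$ for each level $j$.

\medskip
\noindent{\bf Measuring at level $j$ a linear map $u$ with $\|u\|\le\rho_j$.}
Let $p$ be the point of least norm in the current set $\Omega$. For each $l$ choose, by a fixed rule, an ordered set $\mathcal N_l\subset Y$ of at most $\exp\Hc(\eta_{j,l})$ points such that the balls of radius $4^{-l}\delta_j/2$ around them cover $u(p+64^l\rho_jB_E)$. This is possible because $4^{-l}\delta_j/2=64^l\rho_j^2\eta_{j,l}$. Read the next pair $(l,i)$ from list $j$. The \emph{result} is the $i$-th point $b$ of $\mathcal N_l$, and $\Omega$ is replaced by
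$$
\{v\in\Omega:\|uv-b\|\le4^{-l}\delta_j\}.
$$

We can now define the {\bf Extragradient Method with Advice (EMA)}.

\medskip
\noindent{\bf 1. Initialization}: Set $\Omega=K$.

\smallskip
\noindent{\bf 2. Iterative step} ($k=0,1,\dots$): Let $x^k$ be the point of least norm in $\Omega$ and let $s_k=|x^k|^2$. Abandon the run if $s_k>1$, or if $k\ge1$ and $s_k<s_{k-1}+\delta$. Otherwise evaluate $A(x^k)$, and put
$$
\pi_j(k)=\min\{i\le k:\lfloor2^js_i\rfloor=\lfloor2^js_k\rfloor\},\qquad 0\le j\le J.
$$
For each $j\le J$ with $\pi_j(k)=k$, measure at level $j$ the map
$$
u_{j,k}=\begin{cases}A(x^k),&j=0,\\ A(x^k)-A(x^{\pi_{j-1}(k)}),&j\ge1,\end{cases}
$$
and call the result $b_{j,k}$. Set $b^k=\sum_{j=0}^Jb_{j,\pi_j(k)}$ and
\begin{equation}\label{yk}
y^k={\rm argmin}\big\{\xi(A(x^k)y-b^k)+|y-x^k|^2:y\in K\big\},\qquad d_k=|y^k-x^k|.
\end{equation}
If $d_k\le\eps/3$, return $y^k$. Otherwise evaluate $A(y^k)$ and measure $\sqrt\delta\,(A(y^k)-A(x^k))/d_k$ at level $J+1$.

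\medskip
A run is also abandoned if $\Omega$ becomes empty, or if a required pair is missing or names no point. Every run makes at most $2(2^J+1)$ evaluations.

\begin{theorem}\label{main}
There is an absolute constant $\theta\in(0,1]$ such that the following holds for all $m\ge2$ and all $C$ and $e$ as above.\\
i) If $0<\eps\le1$, then $\log N_{\rm det}(\eps)\lesssim\kappa\log^2(4m/\kappa)\,\eps^{-2}$.\\
ii) If $0<\eps^2\le\theta\kappa/m$, then $\log N_{\rm ran}(\eps)\gtrsim\kappa\,\eps^{-2}$.\\
iii) If $0<\eps^2\le\theta/(26\sqrt m)$, then both bounds apply, and $\sqrt m\,\eps^{-2}\lesssim\log N(\eps)\lesssim m\,\eps^{-2}$.
\end{theorem}

The proof closes this section. We first analyze EMA and then construct the hard instances.

\begin{lemma}\label{stop}
In every run, the maps measured at level $j$ have norm at most $\rho_j$. From the time $b^k$ is formed,
\begin{equation}\label{bk}
\|A(x^k)v-b^k\|\le\delta\qquad\forall v\in\Omega.
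\end{equation}
Moreover, any point returned is an $\eps$-solution.
\end{lemma}
\begin{proof}
For $1\le j\le J$, inequality \eqref{pyth} gives $|x^k-x^{\pi_{j-1}(k)}|^2\le s_k-s_{\pi_{j-1}(k)}\le\rho_j^2$. Also $\rho_0\ge1$ and $\rho_{J+1}=\sqrt\delta$. So the norm bounds follow from A1 and A2.

We have $\pi_J(k)=k$, $\pi_j(\pi_j(k))=\pi_j(k)$ and $\pi_{j-1}(\pi_j(k))=\pi_{j-1}(k)$. Hence $A(x^k)=\sum_{j=0}^Ju_{j,\pi_j(k)}$, and each summand has been measured. Summing the errors $\delta_j$ gives \eqref{bk}.

Put $\Phi(y)=\xi(A(x^k)y-b^k)$. The optimality condition for the convex problem \eqref{yk} is
\begin{equation}\label{opt}
\Phi(v)-\Phi(y^k)\ge2\langle x^k-y^k,v-y^k\rangle\qquad\forall v\in K.
\end{equation}
By sublinearity, the left side is at most $\xi(A(x^k)(v-y^k))$. Using A1, we get $\xi(A(y^k)(v-y^k))\ge-3d_k|v-y^k|$, which proves the last claim.
\end{proof}

\begin{lemma}\label{advice}
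For every instance there is an advice with which EMA returns a point, and whose $j$-th list satisfies, for each $j$,
\begin{equation}\label{budget}
l\le l_j\ \text{ and }\ 1\le i\le\exp\Hc(\eta_{j,l})\ \text{ for all its pairs,}\qquad \sum_{(l,i)}4096^{\,l}\le2^{j+12}.
\end{equation}
\end{lemma}
\begin{proof}
Let $z$ be as in A3. At each measurement, take the least $l$ for which some $b\in\mathcal N_l$ satisfies $\|uz-b\|\le4^{-l}\delta_j$, and let $i$ name such a point $b$. Then $z$ stays in $\Omega$. Thus $|p|\le1$, and $|z-p|\le1$ by \eqref{pyth}. In particular $l$ exists and $l\le l_j$.

We show that the run is not abandoned. Suppose $d=d_k>\eps/3$, so that $d>4\sqrt\delta$. Write $x=x^k$, $y=y^k$, $v=x^{k+1}$ and $\Delta=A(y)-A(x)$. Both $v$ and $z$ survive the measurement at level $J+1$, so $\|\Delta(v-z)\|\le2d\sqrt\delta$. By \eqref{bk}, $\Phi(v)\le\delta$. By \eqref{bk}, A3 and A1,
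$$
\Phi(y)\ge\xi(A(x)(y-z))-\delta\ge-\|\Delta(y-z)\|-\delta\ge-d|y-v|-2d\sqrt\delta-\delta .
$$
The right side of \eqref{opt} equals $d^2+|y-v|^2-|x-v|^2$. Therefore
$$
|x-v|^2\ge d^2-d|y-v|+|y-v|^2-2d\sqrt\delta-2\delta\ge\tfrac34d^2-2d\sqrt\delta-2\delta\ge2\delta .
$$
By \eqref{pyth}, $s_k+\delta\le s_{k+1}\le1$. So the run is never abandoned, and it must return a point.

It remains to bound the sum. Consider a measurement with $l\ge1$, and let $p'$ be the point of least norm after it. Then $\|uz-up'\|\le2\cdot4^{-l}\delta_j$. If we had $|p'-p|\le64^{l-1}\rho_j$, then $up'$ would be within $2\cdot4^{-l}\delta_j$ of $\mathcal N_{l-1}$. So $uz$ would be within $4^{-(l-1)}\delta_j$ of $\mathcal N_{l-1}$, contrary to the choice of $l$. Hence, by \eqref{pyth},
$$
|p'|^2-|p|^2\ge4096^{\,l-1}\rho_j^2 .
$$
These increments add up to at most $1$. Also, there are at most $2^j+1$ measurements at level $j$. The sum in \eqref{budget} is thus at most $2^j+1+4096/\rho_j^2\le2^{j+12}$.
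\end{proof}

\begin{proposition}\label{upper}
Let $0<\eps\le1$.\\
i) With $E_j=\max_{0\le l\le l_j}4096^{-l}\,\Hc(\eta_{j,l})$, we have $\log N_{\rm det}(\eps)\lesssim\sum_{j=0}^{J+1}2^j(1+E_j)$.\\
ii) Let $D\ge1$, $0<\eta_0\le2$ and $\nu\in\{1,3/2\}$. Suppose that
\begin{equation}\label{env}
\Hc(\eta)\le Dm(\eta_0/\eta)^\nu\qquad\forall\eta\ge\eta_0 .
\end{equation}
Then $\eps^2\log N_{\rm det}(\eps)\lesssim1+Dm\eta_0$ if $\nu=3/2$, and $\eps^2\log N_{\rm det}(\eps)\lesssim1+Dm\eta_0\log^2(4/\eta_0)$ if $\nu=1$.
\end{proposition}
\begin{proof}
i) Run EMA with every advice satisfying \eqref{budget}. By Lemmas \ref{stop} and \ref{advice}, this finds an $\eps$-solution. Put $M_j=2^{j+12}$. There are $2^{M_j}$ finite sequences of integers $l\ge0$ with $\sum(l+1)\le M_j$, and these include all sequences allowed by \eqref{budget}. Given an allowed sequence, the indices $i$ can be chosen in at most $\exp(M_jE_j)$ ways. Multiply over $j$, and then by the cost $2(2^J+1)$ of one run.

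ii) Let $\varphi(s)=\min\{s^{1/2},s^\nu\}$. For $\eta\le\eta_0$ we have $\Hc(\eta)\le\Hc(\eta_0)+m\log(1+2\eta_0/\eta)$. Since $\log(1+s)\le\sqrt s$, it follows that $\Hc(\eta)\le3Dm\,\varphi(\eta_0/\eta)$ for all $\eta>0$.

Put $j_0=\log_2(\eta_0/\delta)$ and $\delta_j=\delta/w_j$, where $\sum_j1/w_j\le1$. Then $\eta_0/\eta_{j,l}=4w_j256^l2^{j_0-j}$. Since $\varphi(\lambda s)\le\lambda^\nu\varphi(s)$ for $\lambda\ge1$, and $256^{3/2}=4096$, we obtain
$$
2^jE_j\le24\,\frac{Dm\eta_0}{\delta}\,w_j^\nu\,\frac{\varphi(2^{j_0-j})}{2^{j_0-j}} .
$$
If $\nu=3/2$, the last quotient is $2^{-|j-j_0|/2}$. The choice $w_j=8(1+|j-j_0|)^2$ has $\sum1/w_j\le1/2$ and makes $\sum_jw_j^{3/2}2^{-|j-j_0|/2}\lesssim1$.

If $\nu=1$, keep this choice for $j<j_0$, where the quotient is unchanged. There are at most $L=\log_2(4/\eta_0)\ge1$ indices with $j_0\le j\le J+1$, and for them the quotient is $1$. Taking $w_j=2L$ for these indices adds at most $2L^2$ to the sum. In both cases the claim follows from i).
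\end{proof}

We turn to the lower bound. The weak dual solution will be hidden among the leaves of a tree. The cone determines how widely the tree can branch, through the next lemma.

\begin{lemma}\label{code}
There is an absolute constant $n_0\ge2$ with the following property. Let $u$ be a contraction and let $g_s=u^*c_s$, $c_s\in\Lambda$, be $M$ points that are $\eta$-separated and lie in a ball of radius $4\eta$. Then there are a set $I$ of at least $M/n_0$ indices and vectors $q_s\in B_E$, $s\in I$, orthogonal to $u^*c_+$ and $u^*c_-$, such that
$$
\langle g_s,q_s\rangle\ge0,\qquad\langle g_s,q_s-q_{s'}\rangle\ge\eta/16\qquad(s,s'\in I,\ s\ne s').
$$
\end{lemma}
\begin{proof}
Let $\bar g$ be the center of the ball and $p_s=(g_s-\bar g)/(4\eta)$. Then $|p_s|\le1$ and $|p_s-p_{s'}|^2>1/16$. Let $P$ be the orthogonal projection onto $\{\bar g,u^*c_+,u^*c_-\}^\perp$ and put $q_s=Pp_s$. The pairs $(p_s-q_s,|q_s|^2)$ lie in a Euclidean ball of radius $2$ and dimension at most $4$. Partition it into at most $n_0$ sets of diameter at most $1/64$, and let $I$ correspond to the most populated one. For distinct $s,s'\in I$,
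$$
2\langle q_s,q_s-q_{s'}\rangle=|q_s-q_{s'}|^2+|q_s|^2-|q_{s'}|^2\ge\tfrac1{16}-\tfrac1{64}-\tfrac1{64}=\tfrac1{32}.
$$
It remains to note that $\langle g_s,q\rangle=4\eta\langle q_s,q\rangle$ for every $q$ in the range of $P$.
\end{proof}

Let $n\ge2$, $k\ge1$ and $q_1,\dots,q_n\in B_E$. The \emph{nodes} are the words of length at most $k$ in the letters $1,\dots,n$. The \emph{leaves} are the words of length $k$, and the other nodes are \emph{internal}. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$, allowing equality.

Let $V$ be the Hilbert space with a real coordinate $t_\sigma$ for each node and an $E$-valued coordinate $y_\sigma$ for each internal node. To a leaf $\omega$ we assign the point $z^\omega\in V$ given by
$$
t_\sigma(z^\omega)={\bf 1}_{\sigma\sqsubseteq\omega},\qquad y_\sigma(z^\omega)=\sum_s{\bf 1}_{\sigma s\sqsubseteq\omega}\,q_s .
$$
Then $|z^\omega|^2\le3k$. Let $Q$ be the convex hull of these points. For $v\in Q$ we abbreviate $t_\sigma=t_\sigma(v)$. This is the mass that a probability measure on the leaves gives to the leaves below $\sigma$, and $y_\sigma(v)=\sum_st_{\sigma s}q_s$. The nodes with $t_\sigma>1/2$ form a chain starting at the root.

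\begin{definition}
A map $\Gamma$ from $Q$ to the bounded linear maps $V\to Y$ has \emph{margin} $\mu>0$ if, for all $v\in Q$ and all leaves $\omega$, the number $\xi(\Gamma(v)(v-z^\omega))$ is nonnegative, and is at least $\mu$ whenever $t_\omega\le0.9$.
\end{definition}

\begin{lemma}\label{field}
In each of the following situations, and for every $k$, there is a map $\Gamma$ with margin $\mu$ such that $\|\Gamma(v)-\Gamma(v')\|\lesssim|v-v'|$ and $\|\Gamma(v)\|\lesssim\sqrt k$ on $Q$.\\
i) The vectors $q_1,\dots,q_n$ are given by Lemma \ref{code}, with $n=|I|\ge2$, and $\mu=\eta/3200$.\\
ii) $n=2$, $q_1=q_2=0$ and $\mu=1/20$.
\end{lemma}
\begin{proof}
Let $r_i(t)=\min\{1,\max\{0,10t-i\}\}$. Let $t_\sigma^+=\max_st_{\sigma s}$, with $t_\sigma^+=0$ for leaves, and let $\tau^-$ be the parent of $\tau$. Define the nonnegative weights
$$
\alpha_\sigma=\min\{r_8(t_\sigma),1-r_7(t_\sigma^+)\},\quad
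\beta_\tau=r_6(t_\tau)-r_6(t_\tau^+),\quad
\gamma_\tau=\big(r_9(t_{\tau^-})-r_9(t_\tau)\big)r_6(t_\tau).
$$
Here $\alpha$ is indexed by the internal nodes, $\beta$ by all nodes, and $\gamma$ by all nodes but the root. The weights vanish off the chain $\{t_\tau>0.6\}$. Telescoping along this chain gives $\sum\beta_\tau=1$ and $\sum\gamma_\tau\le1$. Only the deepest node with $t_\sigma>0.8$ can have $\alpha_\sigma\ne0$.

The vectors $\alpha,\beta,\gamma$ are Lipschitz functions of $v$ in the Euclidean norm, with absolute constants. For $\alpha$ and $\beta$ this holds because $(t_\sigma)\mapsto(t_\sigma^+)$ is $1$-Lipschitz, distinct nodes having disjoint sets of children. For $\gamma$, observe that when two points of $Q$ are compared, each node has at most two children $\tau$ for which $\gamma_\tau$ is nonzero at either point.

Define linear functionals of $d\in V$ by
$$
F(v)d=\sum_\tau\beta_\tau t_\tau(d),\qquad G(v)d=-\sum_\tau\gamma_\tau t_\tau(d).
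$$
Fix $v$ and $\omega$, and denote by $F$ and $G$ their values at $d=v-z^\omega$. Then $|F|,|G|\le1$.

Let $\sigma^*$ be the deepest node with $t_{\sigma^*}>0.9$. Let $\tau^*$ be its child of mass greater than $0.7$ if there is one, and let $\tau^*=\sigma^*$ otherwise. Exactly one of four cases occurs.
\begin{itemize}
\item[(a)] $\sigma^*=\omega$. This is the only case with $t_\omega>0.9$. Here $G=\sum\gamma_\tau(1-t_\tau)\ge0$.
\item[(b)] $\tau^*\ne\sigma^*$ and $\tau^*\sqsubseteq\omega$. Then $\gamma$ is supported on the path to $\tau^*$. Along this path $r_6(t_\tau)=1$, and $t_\tau$ decreases from $1$ to at most $0.9$. Hence
$$
G=\sum\gamma_\tau(1-t_\tau)\ge\int_{0.9}^110(1-t)\,dt=\tfrac1{20}.
$$
\item[(c)] $\tau^*=\sigma^*$ is internal and $\sigma^*s\sqsubseteq\omega$ for some letter $s$. Then $\alpha_{\sigma^*}=1$ and $t_{\sigma^*}-t_{\sigma^*s}>0.2$.
\item[(d)] $\tau^*\not\sqsubseteq\omega$. If $\beta_\tau\ne0$, then $t_\tau>0.6$ and $t_\tau^+<0.7$, so $\tau^*\sqsubseteq\tau$. Hence $F=\sum\beta_\tau t_\tau\ge0.6$.
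\end{itemize}

i) With $a$ as in \eqref{a}, put
$$
\Gamma(v)d=-\sum_\sigma\alpha_\sigma\,u\,y_\sigma(d)+\frac{\eta}{160}\Big(\big(G(v)d\big)\frac{e+a}2+\big(F(v)d\big)\frac{e-a}2\Big).
$$
Since $\eta<2$, the norm and Lipschitz bounds follow from those of the weights. Let $d=v-z^\omega$. Each $y_\sigma(d)$ is a combination of the $q_s$, so $c_\pm$ annihilate the first sum. Therefore
$$
\langle\Gamma(v)d,c_+\rangle=\eta G/160,\qquad\langle\Gamma(v)d,c_-\rangle=\eta F/160 .
$$
This settles cases (a), (b) and (d). In case (c), the pairing of $-\sum_\sigma\alpha_\sigma u\,y_\sigma(d)$ with $c_s$ equals
$$
\sum_{s'}t_{\sigma^*s'}\langle g_s,q_s-q_{s'}\rangle+(1-t_{\sigma^*})\langle g_s,q_s\rangle\ge\frac{\eta}{80}.
$$
The numbers $\langle(e\pm a)/2,c_s\rangle$ are nonnegative with sum $1$, so the remaining term contributes at least $-\eta/160$. Thus $\xi(\Gamma(v)d)\ge\eta/160$.

ii) Put
$$
R(v)d=\sum_{\sigma\ {\rm internal}}(1+10\alpha_\sigma)\big(t_{\sigma2}\,t_{\sigma1}(d)-t_{\sigma1}\,t_{\sigma2}(d)\big),\qquad
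\Gamma(v)d=3\big(R(v)d\big)a+\big(G(v)d\big)e .
$$
The coefficient vector of $R(v)$ is Lipschitz in $v$ with an absolute constant, and its norm is at most $11\sqrt{k+1}$. At $d=v-z^\omega$ we have $\xi(\Gamma(v)d)=3|R|+G$, where
$$
R=\sum_\sigma(1+10\alpha_\sigma)\big(t_{\sigma1}{\bf 1}_{\sigma2\sqsubseteq\omega}-t_{\sigma2}{\bf 1}_{\sigma1\sqsubseteq\omega}\big).
$$
This settles cases (a) and (b). Since $G\ge-1$, it suffices to show $|R|\ge0.4$ in the other two.

Let $R_0$ be the same sum with $\alpha=0$. It is the mass of the leaves lexicographically before $\omega$ minus the mass of those after $\omega$. In case (c), $|R-R_0|>2$ and $|R_0|\le1$, so $|R|>1$.

In case (d), the leaves below $\tau^*$ have mass greater than $0.7$ and lie on one side of $\omega$. Hence $|R_0|\ge0.4$, and $R_0$ is positive exactly when they precede $\omega$. A node with $\alpha_\sigma\ne0$ either equals $\sigma^*$ or has $\tau^*$ as a prefix. So $R\ne R_0$ is possible only if $\tau^*$ is a child of $\sigma^*$ and $\omega$ lies below the other child. In that event $R-R_0=\pm10\alpha_{\sigma^*}t_{\tau^*}$ has the sign of $R_0$. Thus $|R|\ge0.4$.
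\end{proof}

Every $z^\omega$ is a weak dual solution for $\Gamma$ on $Q$. We now spend the margin on a perturbation that removes all approximate solutions, except those that identify one chosen leaf.

\begin{proposition}\label{lower}
There is an absolute constant $\theta_0\in(0,1]$ with the following property. Suppose that, for some contraction $u$, the set $u^*\Lambda$ contains $M\ge2$ points that are $\eta$-separated and lie in a ball of radius $4\eta$. Then
$$
\log N_{\rm ran}(\eps)\gtrsim\eta\,\eps^{-2}\log M\qquad\text{whenever }0<\eps^2\le\theta_0\eta .
$$
\end{proposition}
\begin{proof}
Note that $\eta<2$. If $M\ge n_0^2$, use part i) of Lemma \ref{field}, in which $n\ge\sqrt M$. Otherwise use part ii). In both cases $\eta\lesssim\mu\le1$ and $\mu\log n\gtrsim\eta\log M$.

Identify $V\oplus E$ with $\ell^2$ and take the feasible set $Q\times E$. For a leaf $\omega$ and $(v,w)\in Q\times E$, put $\chi_\omega(v)=1-r_8(t_\omega)$ and
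$$
A_\omega(v,w)(d,d')=\Gamma(v)d+\sqrt\mu\,\chi_\omega(v)\,\big\langle U(w/\sqrt\mu),d'\big\rangle\,e .
$$
For $v\notin Q$, replace $v$ by its projection onto $Q$. There is an absolute constant $L$ such that $A_\omega$ is $L$-Lipschitz and $\|A_\omega\|\le L\sqrt{3k}$ everywhere.

The function $\chi_\omega$ vanishes when $t_\omega\ge0.9$. So \eqref{U} and the margin give, on $Q\times E$,
$$
\xi\big(A_\omega(v,w)(v-z^\omega,w)\big)\ge\xi\big(\Gamma(v)(v-z^\omega)\big)-\mu\chi_\omega(v)\ge0 .
$$
Hence $(z^\omega,0)$ is a weak dual solution. On the other hand, if $t_\omega\le0.8$, then $A_\omega(v,w)$ maps the feasible unit direction $(0,-U(w/\sqrt\mu))$ to $-\sqrt\mu\,e$.

Consequently $K=(Q\times E)/\sqrt{3k}$ and $x\mapsto A_\omega(\sqrt{3k}\,x)/(L\sqrt{3k})$ satisfy A1--A3. Take $k=\lfloor\mu/(4L^2\eps^2)\rfloor$, which is at least $4$ if $\theta_0$ is small enough. Then $\sqrt\mu/(L\sqrt{3k})>\eps$.

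Say that a point $x=(v,w)/\sqrt{3k}$ \emph{marks} $\omega$ if the projection of $v$ onto $Q$ has $t_\omega>0.8$. Each point marks at most one leaf, and every $\eps$-solution of instance $\omega$ marks $\omega$. At points that do not mark $\omega$, the operator of instance $\omega$ agrees with the reference operator obtained by replacing $\chi_\omega$ with $1$. Neither the reference operator nor $K$ depends on $\omega$.

Fix the random choices of a method that uses at most $N$ evaluations, and run it on the reference operator, stopping it if it asks for more. Its queries and its output mark at most $N+1$ leaves. For every other leaf it behaves identically, and so it fails. Averaging over the random choices and the $n^k$ leaves gives $(N+1)/n^k\ge1/2$. Since $k\ge4$, we conclude that $\log N\ge\frac k2\log n\gtrsim\mu\,\eps^{-2}\log n$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
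i) By Proposition \ref{kappa}, condition \eqref{env} holds with $\nu=1$, $\eta_0=\kappa/m\le2$ and an absolute constant $D$. Moreover $\kappa\gtrsim1$. Apply Proposition \ref{upper} ii).

ii) We use the standard passage from global to local entropy. Choose $\eta$, a contraction $u$ and an $\eta$-separated subset of $u^*\Lambda$ with at least $\exp(\kappa/(2\eta))$ points. By the definition of $\kappa$, at most $\exp(\kappa/(4\eta))$ balls of radius $4\eta$ cover $u^*\Lambda$. One of them contains $M$ of our points, where $\eta\log M\ge\kappa/4$. In particular $M\ge2$. The points lie in a space of dimension at most $m$, so $M\le9^m$, and hence $\eta\ge\kappa/(9m)$. Proposition \ref{lower} now gives ii) with $\theta=\theta_0/9$.

iii) This follows from i), ii) and Proposition \ref{kappa} iii), because $s\log^2(4/s)$ is bounded on $(0,2]$. \qed

\section{Examples}\label{s4}

For the classical cones, \eqref{env} holds with $\nu=3/2$, and the logarithmic gap disappears. In the first two examples we assume $0<\eps^2\le\theta/(26\sqrt m)$, and we apply Theorem \ref{sudakov} to the restriction of a contraction $u$ to $(\ker u)^\perp$.

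\begin{example}[Lorentz and $p$-order cones]
Let $2\le p<\infty$, $C=\{(t,x)\in\re\times\re^{m-1}:\|x\|_p\le t\}$ and $e=(1,0)$. Then
$$
m^{1/2+1/p}\,\eps^{-2}\lesssim\log N(\eps)\lesssim p\,m^{1/2+1/p}\,\eps^{-2}.
$$
Indeed, $\|(t,x)\|=|t|+\|x\|_p$. Proposition \ref{kappa} ii) applies with $r=\sqrt2\,m^{1/2-1/p}$, and Theorem \ref{main} ii) gives the lower bound. Each coordinate of $ug$ is Gaussian with variance at most $1$, so $\mathbb E\|ug\|\le1+\sqrt p\,m^{1/p}$. Hence $\Hc(\eta)\lesssim pm(\eta_0/\eta)^2$ with $\eta_0=m^{1/p-1/2}$. So \eqref{env} holds with $\nu=3/2$ and $D\lesssim p$, and Proposition \ref{upper} ii) gives the upper bound.

For $p=2$ we obtain $\log N(\eps)\asymp m\,\eps^{-2}$, the largest order allowed by Theorem \ref{main} iii).
\end{example}

\begin{example}[Semidefinite cone]
Let $Y$ be the space of real symmetric $n\times n$ matrices, with $n\ge2$. Let $C$ be the positive semidefinite cone and $e$ the identity matrix. Then $m=n(n+1)/2$ and
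$$
\log N(\eps)\asymp n^{3/2}\eps^{-2}\asymp m^{3/4}\eps^{-2}.
$$
Here $\|\cdot\|$ is the spectral norm. The Frobenius norm gives $r=\sqrt n$ in Proposition \ref{kappa} ii), which proves the lower bound. Next, $\|X\|\le2\max_x|x^{\top}Xx|$, where $x$ ranges over a $1/4$-net of the unit sphere with at most $9^n$ points. Each variable $x^{\top}(ug)x$ is Gaussian with variance at most $1$, so $\mathbb E\|ug\|\lesssim\sqrt n$. Thus $\Hc(\eta)\lesssim n/\eta^2$, and \eqref{env} holds with $\nu=3/2$, $\eta_0=n^{-1/2}$ and $D\lesssim1$.
\end{example}

\begin{example}[Orthant]
Let $C=\re^m_+$ and $e=(1,\dots,1)$. There is an absolute constant $\eps_0>0$ such that, for all $m\ge2$ and $0<\eps\le\eps_0$,
\begin{equation}\label{orthant}
\log N(\eps)\asymp\eps^{-4}\log\big(1+\sqrt m\,\eps^2\big).
\end{equation}
For $m\le\eps^{-4}$ this is of order $\sqrt m\,\eps^{-2}$, the smallest order allowed by Theorem \ref{main} iii).

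Here $\Lambda$ is the unit simplex and $\|\cdot\|$ is the maximum norm. We first check that
\begin{equation}\label{cp}
\Hc(\eta)\lesssim\eta^{-2}\log(2+m\eta^2)\qquad\forall\eta>0.
\end{equation}
This estimate goes back to Carl and Pajor \cite{CP}. We give a short perceptron argument in the spirit of \cite{Zh}. Write $uz=(\langle g_i,z\rangle)_{i\le m}$ with $|g_i|\le1$, and let $z\in B_E$. Starting from $p_0=0$, let $k_i$ be $\langle g_i,z-p_{i-1}\rangle/\eta$ rounded toward zero, and put $p_i=p_{i-1}+\eta k_ig_i$. Then $|z-p_i|^2\le|z-p_{i-1}|^2-\eta^2k_i^2$, so $\sum|k_i|\le S:=\eta^{-2}$. The integer vector $(k_i)$ determines $uz$ within $\eta$. With $\lambda=2+m/S$, the number of such vectors is at most
$$
\lambda^S\Big(\sum_{k\in\mathbb Z}\lambda^{-|k|}\Big)^m\le\lambda^S(1+2S/m)^m\le\lambda^S\exp(2S).
$$
This proves \eqref{cp}.

\emph{Upper bound.} By \eqref{cp}, condition \eqref{env} holds with $\nu=3/2$, $\eta_0=m^{-1/2}$ and $D\lesssim1$. So $\log N_{\rm det}(\eps)\lesssim\sqrt m\,\eps^{-2}$, which suffices when $m\le\eps^{-4}$. For larger $m$, use Proposition \ref{upper} i) with $\delta_j=\delta/(2(j+1)^2)$. We have $\eta_{j,l}\le2^j\delta$, and $(256^2/4096)^l=16^l\le16\cdot2^{j/3}$ for $l\le l_j$. Hence \eqref{cp} gives
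$$
2^jE_j\lesssim2^{-2j/3}(j+1)^5\,\delta^{-2}\log(2+m\delta^2).
$$
Summing over $j$, we get $\log N_{\rm det}(\eps)\lesssim\eps^{-4}\log(2+m\eps^4)$, as required.

\emph{Lower bound.} For $m<16$ it follows from Theorem \ref{main}. For $m\ge16$ put
$$
w=\min\big\{\lfloor m/16\rfloor,\ \lfloor\theta_0^2/(4\eps^4)\rfloor\big\},\qquad q=\lfloor m/w\rfloor\ge16,
$$
where $w\ge1$ if $\eps_0$ is small enough. The greedy Gilbert--Varshamov construction yields at least $q^w/(2^wq^{w/2})\ge q^{w/4}$ words in $\{1,\dots,q\}^w$, any two of which differ in at least $w/2$ places. Index $qw$ of the $m$ coordinates by pairs (place, letter). Assign to each word the uniform probability vector on its $w$ pairs.

These points of $\Lambda$ have Euclidean norm $w^{-1/2}$ and mutual distances at least $w^{-1/2}$. Apply Proposition \ref{lower} with $\eta=1/(2\sqrt w)$, and with $u$ the map that keeps the first $m$ coordinates of $\ell^2$. We obtain
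$$
\log N_{\rm ran}(\eps)\gtrsim\sqrt w\,\eps^{-2}\log q .
$$
If $w=\lfloor m/16\rfloor$, the right side is $\gtrsim\sqrt m\,\eps^{-2}$. Otherwise $w\asymp\eps^{-4}$ and $q\ge\max\{16,\lfloor m\eps^4\rfloor\}$. In both cases the lower bound in \eqref{orthant} follows.
\end{example}

\end{document}
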